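# Deterministic Polynomial-Time Approximation of Probabilistic Invariance for Sparse Small-Gain Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse stochastic system has a polynomial-size abstraction as a dynamic Bayesian network (DBN), but model checking it by the sum-product algorithm takes time exponential in the dimension. We ask when the invariance probability itself can be approximated in deterministic polynomial time.

We consider $n$-dimensional Lipschitz systems with independent additive Gaussian noise, a dependency graph of bounded degree, and a box as safe set. Suppose that the Lipschitz constants on the arcs entering each node, and those on the arcs leaving it, sum to at most a fixed $\rho$. For every $\rho<1$, we compute the invariance probability over horizon $N$ to additive error $\epsilon$, deterministically, in time polynomial in $n$, $N$ and $1/\epsilon$. The exponent depends only on $\rho$ and the degree. For every $\rho>1$, a deterministic polynomial-time algorithm exists if and only if promise-P equals promise-BPP, already for piecewise affine systems of degree two and constant error. The algorithm interpolates along a family of DBNs with complex weights, on which we prove that the sum-product messages never vanish.

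## 1 Introduction

In many large stochastic systems, each state variable interacts with only a few others. A basic verification task is to compute the probability that all variables stay within given limits for $N$ steps. Formal abstractions solve this probabilistic invariance problem with an error bound that holds with certainty [1], whereas simulation gives only a confidence statement.

Esmaeil Zadeh Soudjani, Abate and Majumdar [9] showed that sparsity makes the abstraction small. They partition each coordinate separately and store the result as a DBN. Their verification step, however, remains exponential. In their case study, the number of stored probabilities grows polynomially with $n$, while the number of operations grows from $2.9\times10^{7}$ at $n=1$ to $3.4\times10^{40}$ at $n=8$. Recent factored abstractions still compute over the joint state space [16].

The analysis in [9] attaches a Lipschitz weight to each arc and uses the in-weights and out-weights of the nodes to bound the abstraction error. We ask whether weights of this kind also control the *running time*. For additive Gaussian noise, a box as safe set, and graphs of bounded degree, they do. Take as weights the Lipschitz constants of the dynamics, measured in units of the noise.

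- If all in-weights and out-weights are at most a fixed $\rho<1$, the problem has a deterministic, fully polynomial, additive approximation scheme (Theorem 7). The graph may have arbitrarily large treewidth, and the dynamics need not be linear, monotone or smooth.
- At $\rho=1$, the problem is at least as hard as estimating the acceptance probability of a Boolean formula. At every $\rho>1$, solving it in deterministic polynomial time is equivalent to derandomizing promise-BPP (Theorem 8).

We use the interpolation method of Barvinok [3] and Patel and Regts [17]. Applying it here takes three new steps. The first is a zero-freeness theorem that assumes contraction only of the forward dynamics. The second is a path of DBNs that handles unbounded continuous variables and has locally computable Taylor coefficients. The third reduces invariance to a problem in which violations are only slightly penalized.

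Section 2 describes the model. Section 3 constructs the path of DBNs, and Section 4 gives the algorithm and the hardness result. Section 5 compares with earlier algorithms, and Section 6 lists open problems. All proofs are in the Appendix.

## 2 Structured Systems and Probabilistic Invariance

### 2.1 Systems with Bounded Gain

We consider the Markov process

$$s_i(t+1)=f_i(\boldsymbol s(t))+\zeta_i(t),\qquad i=1,\dots,n,\qquad \boldsymbol s(0)=\boldsymbol s_0,\tag{1}$$

where the $\zeta_i(t)$ are independent standard Gaussian variables. Other positive variances reduce to this case by rescaling the coordinates. A *gain matrix* is a nonnegative matrix $G$ such that

$$|f_i(\boldsymbol s)-f_i(\boldsymbol s')|\le\sum_j G_{ij}|s_j-s_j'|\qquad\text{for all }i,\boldsymbol s,\boldsymbol s'.$$

Its nonzero entries are the arcs of the DBN. Its row sums are the *in-weights*, and its column sums are the *out-weights*.

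**Assumption 1.** Each row and column of $G$ has at most $\Delta$ nonzero entries. Each row and column of $I+G+\dots+G^N$ has sum at most $\Gamma$.

We regard $\Delta$ and $\Gamma$ as fixed positive integers. Constants, including those in $O(\cdot)$, depend only on them unless stated otherwise.

**Example 1.** If all in-weights and out-weights are at most $\rho<1$, then $\Gamma=\lceil1/(1-\rho)\rceil$ works for every $N$.

**Example 2.** For a fixed horizon, any bounded weights are allowed. The bidiagonal family in [9] has $N=10$, $\Delta=2$ and $\Gamma=2^{11}-1$ in every dimension.

### 2.2 The Approximation Problem

Let $A=D_1\times\dots\times D_n$ be a product of compact intervals, with $\boldsymbol s_0\in A$. Given $\epsilon\in(0,1/2]$, we want a number within $\epsilon$ of

$$p_N(\boldsymbol s_0,A)=\mathbb P\{\boldsymbol s(t)\in A\text{ for }t=0,\dots,N\}.$$

The algorithm receives the dependency graph, $\boldsymbol s_0$ and the interval endpoints. These numbers are rational with at most $\beta$ bits each, and $|f_i(\boldsymbol s_0)|\le2^\beta$. Each $f_i$ can be evaluated at a rational point, to any precision, in time polynomial in the number of bits involved. Running times count bit operations.

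Our constants do not depend on $A$. This matters because, for intervals of bounded length, $p_N$ is exponentially small in $nN$. The nontrivial instances have intervals that grow with $nN$.

### 2.3 The Unrolled Network

Let $V$ consist of the $M=nN$ pairs $(i,t)$ with $1\le t\le N$, numbered $1,\dots,M$ in order of time. Put $L_{vu}=G_{ij}$ for $v=(i,t+1)$ and $u=(j,t)$, and $L_{vu}=0$ otherwise. The parents of $v$ are $Pa(v)=\{u:L_{vu}>0\}$. The row sums $a_v$ and column sums $b_u$ of $(I-L)^{-1}$ satisfy

$$a_v=1+\sum_uL_{vu}a_u,\qquad b_u=1+\sum_vL_{vu}b_v,\qquad 1\le a_v,b_u\le\Gamma.\tag{2}$$

In particular, $\sum_uL_{vu}\le\Gamma$.

We centre the process on a nominal trajectory. Let $\boldsymbol s^*(0)=\boldsymbol s_0$, and let $\boldsymbol s^*(t+1)$ be a dyadic approximation of $f(\boldsymbol s^*(t))$, with error at most $\epsilon/M$ in each coordinate. By Assumption 1, these coordinates have magnitude $2^{O(\beta)}$. At step $t$, replace $f$ by $f-f(\boldsymbol s^*(t))+\boldsymbol s^*(t+1)$. This shifts $M$ Gaussian kernels by at most $\epsilon/M$ each, so it changes $p_N$ by at most $\epsilon/2$.

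Now put $X=\sigma(\boldsymbol s-\boldsymbol s^*)$, where the integer constant $\sigma$ is chosen in Lemma 2. Then

$$X_v=g_v(X)+\sigma\zeta_v,\qquad g_v(0)=0,\qquad |g_v(x)-g_v(x')|\le\sum_uL_{vu}|x_u-x_u'|.\tag{3}$$

Each $X_v$ has a safe interval with rational endpoints. Let $\chi_v$ be the indicator of its complement, and define

$$S(x)=\sum_v\chi_v(x_v),\qquad \Psi(y)=\mathbb E\,(1-y)^{S(X)}.$$

It remains to compute $p=\mathbb P\{S(X)=0\}=\Psi(1)$ to within $\epsilon/2$.

## 3 Abstractions as Complex-Weighted Bayesian Networks

### 3.1 Zero-Freeness of the Sum-Product Algorithm

For a Borel function $h:\mathbb R\to\mathbb C$, let $\operatorname{osc}h=\sup\{|h(s)-h(s')|:|s-s'|\le1\}$. Then

$$|h(s)-h(s')|\le(1+|s-s'|)\operatorname{osc}h.\tag{4}$$

For a complex measure $\nu$ on $\mathbb R$ and $m\in\mathbb R$, put $\|\nu\|_m=\int e^{|s-m|}\,|\nu|(ds)$. If $\nu$ has total mass zero, also put

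$$\|\nu\|_*=\sup\Big\{\Big|\int h\,d\nu\Big|:\operatorname{osc}h\le1\Big\}.$$

By (4), $\|\nu\|_*\le\|\nu\|_m$ for every $m$.

**Definition.** For $v\in V$, let $K_v(\cdot\mid x)$ be a complex Borel kernel of total mass one that depends only on $x_{Pa(v)}$. These kernels are *$(\delta,H)$-regular* if the following hold for all $v$ and $x$, with $m=g_v(x)$.

- **(R1)** $\|K_v(\cdot\mid x)\|_m\le H$.
- **(R2)** Some probability measure $\mu$ satisfies $\|\mu\|_m\le H$ and $\|K_v(\cdot\mid x)-\mu\|_*\le\delta$.
- **(R3)** If $x'$ differs from $x$ only in coordinate $u$, and by at most one, then $\|K_v(\cdot\mid x)-K_v(\cdot\mid x')\|_*\le L_{vu}+\delta$.

**Theorem 1.** *Under Assumption 1, there is $\delta=\delta(\Delta,\Gamma)\in(0,1)$ with the following property. For every $H\ge1$ there is $\eta=\eta(\Delta,\Gamma,H)>0$ such that*

$$\int\exp\Big(\sum_vh_v(x_v)\Big)\prod_vK_v(dx_v\mid x)\ne0$$

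*for all $(\delta,H)$-regular kernels and all bounded Borel functions $h_v$ with $\operatorname{osc}h_v\le\eta$.*

The proof eliminates the variables backwards in time and tracks all mixed differences of the logarithm of the message. Its first-order part is the classical contraction estimate for interacting Markov chains [20]. The out-weights bound the total influence of each variable, and the in-weights absorb the nonlinear terms.

### 3.2 A Path from a Trivial Network to the Concrete Process

We construct kernels $K_v^z$ that give the all-zero trajectory at $z=0$ and the process (3) at $z=1$. The obvious choice, a Gaussian kernel with mean $zg_v(x)$, fails (R1) for nonreal $z$ when $g_v$ is unbounded. We therefore keep the drift and switch off the noise.

For $m\in\mathbb R$, let $\tilde m=\operatorname{sign}(m)\max(|m|-1,0)$. Let $R_m$ be the unbiased rounding of $\tilde m$ to an integer:

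$$R_m(\{i\})=\max(1-|i-\tilde m|,0),\qquad i\in\mathbb Z.$$

Every $i$ in its support satisfies $|i|\le|m|$ and $|i-m|\le2$. With $\varphi$ the density of $\mathcal N(0,\sigma^2)$, define

$$\varphi_z(t)=z^{1+\lfloor|t|\rfloor}\varphi(t),\qquad \pi(z)=\int\varphi_z(t)\,dt,$$

$$Q_m^z(ds)=\varphi_z(s-m)\,ds+(1-\pi(z))R_m(ds).$$

As in [9], we evaluate the dynamics at representative points of coordinate-wise partitions. Let $[x]_j$ round each coordinate of $x$ towards zero to a multiple of $2^{-j_0-j}$, and put $m_j=g_v([x]_j)$. We combine all resolutions in a telescoping sum, as in multilevel Monte Carlo [10]:

$$K_v^z(\cdot\mid x)=Q^z_{m_0}+\sum_{j\ge1}z^j\big(Q^z_{m_j}-Q^z_{m_{j-1}}\big).\tag{5}$$

Finally, let

$$Z(z,y)=\int(1-y)^{S(x)}\prod_vK^z_v(dx_v\mid x).$$

**Lemma 2.** *Under Assumption 1, there are constants $\sigma,j_0,H$, a constant $\theta\in(0,1/2)$, and a rational constant $\tau\in(0,1/(12\Gamma^2)]$ with the following property. For every complex $|y|\le\tau$, the function $Z(\cdot,y)$ is holomorphic on $\Omega=\{z:\operatorname{dist}(z,[0,1])<\theta\}$ and satisfies $0<|Z(z,y)|\le(2H)^M$ there. Moreover,*

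$$Z(0,y)=(1-y)^{S(0)},\qquad Z(1,y)=\Psi(y).$$

## 4 Model Checking in Polynomial Time

Assumption 1 is in force in Sections 4.1 and 4.2.

### 4.1 Small Penalties for Violations

Lemma 2 gives a holomorphic logarithm $\lambda(z,y)$ of $Z(z,y)/Z(0,y)$ on $\Omega$, with $\lambda(0,y)=0$. Write its Taylor series at $z=0$ as $\sum_{i\ge1}\lambda_i(y)z^i$.

A term of order $i$ injects noise of total size at most $i$. Rounding never increases magnitudes, so this noise excites only $O(i)$ nodes. Furthermore, the term reads only $O(i)$ bits of their values in total. This leads to the following bound.

**Lemma 3.** *Each $\lambda_i$ is a Laurent polynomial in $1-y$, with exponents of modulus at most $(\Gamma+1)i$. All coefficients of $\lambda_1,\dots,\lambda_k$ can be computed to error $2^{-b}$ in time $e^{O(k)}\operatorname{poly}(M,\beta,b)$.*

We use the interpolation method in the following form.

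**Lemma 4** (after [3]). *Fix an open set $\Omega'\subset\mathbb C$ containing $[0,1]$. There are $c,C>0$ and rationals $c_{kj}$, computable in time $\operatorname{poly}(k)$ and satisfying $|c_{kj}|\le C^k$, with the following property. If $h$ is holomorphic on $\Omega'$, has Taylor coefficients $h_j$ at zero, and satisfies $\operatorname{Re}(h-h(0))\le B$, then*

$$\Big|h(1)-\sum_{j=0}^kc_{kj}h_j\Big|\le CBe^{-ck}.$$

**Corollary 5.** *Given $\epsilon'\in(0,1/10]$, one can compute in time $(M\beta/\epsilon')^{O(1)}$ a rational Laurent polynomial $\tilde\lambda$ in $1-y$ such that $\tilde\Psi(y)=(1-y)^{S(0)}e^{\tilde\lambda(y)}$ satisfies*

$$|\tilde\Psi(y)-\Psi(y)|\le\epsilon'|\Psi(y)|\qquad\text{for all }|y|\le\tau.$$

### 4.2 From Small Penalties to Invariance

We need $\Psi(1)$, which lies outside the disc of Corollary 5. For additive error, it suffices to bound $\Psi$ near $[0,1]$, whether or not it has zeros there. Such a bound holds unless the answer is already negligible.

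**Lemma 6.** *For $0<\tau\le1/(12\Gamma^2)$, we have $p\,\Psi(-\tau)\le3$.*

**Algorithm 1.** Here $C_1$ and then $C_2$ are sufficiently large constants.

1. Normalize the system as in Section 2.3.
2. Compute $\tilde\Psi$ by Corollary 5, with $\epsilon'=\epsilon^{C_2}$.
3. Use it to estimate $\Psi(-\tau)$ within a factor of two. If the estimate exceeds $12/\epsilon$, return $0$.
4. Otherwise put $k=\lceil C_1\log(1/\epsilon)\rceil$. Compute the Taylor coefficients $\tilde\Psi_0,\dots,\tilde\Psi_k$ at zero, and return $\sum_jc_{kj}\tilde\Psi_j$. The $c_{kj}$ are those of Lemma 4 for the disc $|1-y|<1+\tau$.

**Theorem 7.** *For system (1) under Assumption 1, with input as in Section 2.2, Algorithm 1 deterministically computes $p_N(\boldsymbol s_0,A)$ to additive error $\epsilon$ in time*

$$(nN\beta/\epsilon)^{C(\Delta,\Gamma)}.$$

*In particular, it runs in polynomial time if the degree is bounded and all in-weights and out-weights are at most a fixed $\rho<1$.*

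### 4.3 Weights of One and Above

Let $\mathcal C_\rho$ be the class of instances with $\Delta=2$, explicitly given rational piecewise affine maps, and in-weights and out-weights at most $\rho$. The horizon is written in unary.

**Theorem 8.**

*(a) Fix $\rho>1$. From a Boolean circuit, one can construct in polynomial time an instance of $\mathcal C_\rho$ whose invariance probability is within $3/100$ of the circuit's rejection probability. The class $\mathcal C_\rho$ has a deterministic polynomial-time algorithm with additive error $1/10$ if and only if promise-P equals promise-BPP.*

*(b) From a Boolean formula, one can construct such an instance in $\mathcal C_1$ in polynomial time.*

The equality in (a) is widely conjectured, so (a) is a barrier to extending Theorem 7 and does not show that an extension is impossible. An extension to any $\rho>1$ would prove $\mathrm P=\mathrm{BPP}$ and, by [12], $\mathrm{NEXP}\not\subset\mathrm{P/poly}$.

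## 5 Comparison with Earlier Algorithms

**Formal verification.** Dynamic programming on flat or factored abstractions [1, 9, 16] covers more general systems, but takes time exponential in $n$. Small-gain and contraction conditions have been used for compositional abstractions [13], barrier certificates [2] and probabilistic tubes [14]. These give closeness guarantees or one-sided safety bounds. To our knowledge, Theorem 7 is the first deterministic polynomial-time scheme that determines the invariance probability to any requested accuracy under such a condition.

**Gaussian integration.** For linear $f$, the safe noise sequences form a polytope with at most $2nN$ facets. The generator of [7], which handles arbitrary polytopes, gives time $\exp(\operatorname{poly}(\log nN,1/\epsilon))$. Under Assumption 1, our bound is polynomial and also covers nonlinear $f$. Barvinok [5] applies interpolation to other Gaussian integrals.

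**Intersections of events.** Barvinok [4] studies the polynomial $\Psi$ for general bad events; see also Mann and Waite [15]. They obtain relative error when the events are individually rare and have a sparse dependency graph. Here a violation may depend on the noise at all ancestors of its node, and its probability is unrestricted. Our error is additive.

**Spin systems.** Chen et al. [8] derive deterministic counting from coupling independence, and Shao and Shi [18] derive zero-freeness from it. The theorem in [8] requires a fixed finite alphabet, a lower bound on marginals, and a coupling bound under every conditioning. In a DBN, this includes conditioning on future states. Theorem 1 allows unbounded continuous variables and makes assumptions only on the forward kernels.

## 6 Conclusions and Open Problems

For bounded-degree systems with additive Gaussian noise and box constraints, invariance can be approximated in deterministic polynomial time at every fixed weight below one. Above one, the same task is equivalent to general derandomization.

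The exponent produced by our proof is very large, and we make no claim of practical efficiency. It would be useful to obtain time nearly linear in $nN$. We also leave open whether a bound on the in-weights alone, or on the spectral norm of $G$, suffices.

## Appendix A. Proofs

### Proof of Theorem 1

For a bounded Borel function $F$ and steps $\xi_u\in[-1,1]$, write $\nabla_uF(x)=F(x+\xi_ue_u)-F(x)$ and $\nabla_I=\prod_{u\in I}\nabla_u$. Introduce variables $r_u$, put $\boldsymbol r^I=\prod_{u\in I}r_u$, and define

$$P_F=\sum_{I\ne\emptyset}\boldsymbol r^I\sup_{x,\xi}|\nabla_IF(x)|.$$

The symbol $\preceq$ denotes coefficientwise comparison, and $\partial_u$ means $\partial/\partial r_u$.

**Step 1: eliminating one variable.** Let $F(x,s)$ depend on $x=(x_1,\dots,x_{v-1})$ and $s=x_v$. Write $P_F=P^0+r_vB$, where $P^0$ and $B=\sum_JB_J\boldsymbol r^J$ do not involve $r_v$. Thus $\operatorname{osc}\nabla_JF(x,\cdot)\le B_J$ for every $J$, including $J=\emptyset$. Put

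$$C_0=He^{H+\Gamma},\qquad \Pi=\prod_{u\in Pa(v)}(1+2r_u),\qquad W=C_0\Pi B,$$

$$\Lambda=\delta+\sum_{u\in Pa(v)}(L_{vu}+\delta)r_u+\Lambda_2,\qquad \Lambda_2=\Gamma\sum_{J\subset Pa(v),\,|J|\ge2}2^{|J|}\boldsymbol r^J.$$

We claim that if $C_0B_\emptyset\le1/4$, then $\int e^{F(x,s)}K_v(ds\mid x)=e^{F'(x)}$ for a bounded Borel function $F'$ satisfying

$$P_{F'}\preceq P^0+\Lambda B+\sum_{k\ge2}2^{k-1}W^k.\tag{6}$$

Fix $I$, a point $x^0$ and steps $\xi$. Consider the cube with vertices $x^0+\xi_J$ for $J\subset I$, where $\xi_J=\sum_{u\in J}\xi_ue_u$. For a function $Y$ on this cube, write $Y\prec P$ if every difference $\nabla_JY$ taken within the cube is bounded in modulus by the coefficient of $\boldsymbol r^J$ in $P$. This includes $J=\emptyset$. The Leibniz rule

$$\nabla_J(YY')(x)=\sum_{J'\subset J}\nabla_{J'}Y(x)\,\nabla_{J\setminus J'}Y'(x+\xi_{J'})\tag{7}$$

shows that $\prec$ is preserved under products.

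Let $m=g_v(x^0)$, and let $\mu$ be the probability measure given by (R2) at $x^0$. Define

$$\bar F(x)=\int F(x,s)\,\mu(ds),\qquad \tilde F=F-\bar F,\qquad T_k(x)=\frac1{k!}\int\tilde F(x,s)^kK_v(ds\mid x).$$

By (4) and $\|\mu\|_m\le H$, we have $\tilde F(\cdot,s)\prec(H+|s-m|)B$. On the cube, $|g_v-m|\le\Gamma$. Hence (R1) gives $\|\nabla_JK_v\|_m\le2^{|J|}He^\Gamma$, and this difference vanishes unless $J\subset Pa(v)$. Using (7) and $(H+|s-m|)^k/k!\le e^{H+|s-m|}$, we obtain

$$T_k\prec C_0\Pi B^k\preceq W^k\qquad(k\ge1).$$

In particular, $T=\sum_{k\ge1}T_k$ satisfies $|T|\le1/3$. The integral in the claim equals $e^{\bar F}(1+T)$, so it has the logarithm

$$F'=\bar F+\operatorname{Log}(1+T).$$

Since $|\tilde F(x,g_v(x))|\le(H+\Gamma)B_\emptyset\le1/4$, this is the unique logarithm within distance two of $F(x,g_v(x))$. It is therefore independent of the cube, bounded and Borel.

For $I\ne\emptyset$, we bound $\nabla_IF'(x^0)$ in three parts.

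- Since $\mu$ is a probability measure, $|\nabla_I\bar F|$ is at most the coefficient of $\boldsymbol r^I$ in $P^0$.
- An integer $k$ has $2^{k-1}$ compositions. Expanding the logarithm thus gives $\operatorname{Log}(1+T)-T_1\prec\sum_{k\ge2}2^{k-1}W^k$.
- We have $T_1=\int\tilde F\,d(K_v-\mu)$, so (7) gives

$$|\nabla_IT_1(x^0)|\le\sum_{J\subset I}B_{I\setminus J}\,\big\|\nabla_J(K_v-\mu)(\cdot\mid x^0)\big\|_*.$$

The last norm is at most $\delta$ for $J=\emptyset$, by (R2), and at most $L_{vu}+\delta$ for $J=\{u\}$, by (R3). For larger $J$, the measure is a signed sum of $2^{|J|-1}$ first differences, so its norm is at most $2^{|J|}\Gamma$. It vanishes unless $J\subset Pa(v)$. The sum is therefore bounded by the coefficient of $\boldsymbol r^I$ in $\Lambda B$. Taking suprema over $x^0$ and $\xi$ proves (6).

**Step 2: choosing the constants.** From now on, evaluate all series and their derivatives at $r_u=ra_u$. Put $\kappa=1/(4\Delta\Gamma)$. Since $\Lambda_2=O(r^2)$ and $\partial_u\Lambda_2=O(r)$, we can choose $r\in(0,\kappa]$, depending only on $\Delta$ and $\Gamma$, such that

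$$\Pi\le2,\qquad \Lambda_2\le r/4,\qquad \partial_u\Lambda_2\le\kappa/2.$$

Set $\delta=r/8$ and $\eta=r/(512C_0^2\Gamma)$.

Write $\mathbf 1_u$ for the indicator of $u\in Pa(v)$. By (2), $\sum_uL_{vu}r_u=r_v-r$. Also $\sum_{u\in Pa(v)}r_u\le1$, because $\Pi\le2$. It follows that

$$\Lambda\le r_v-r/2,\qquad \partial_u\Lambda\le(L_{vu}+\kappa)\mathbf 1_u.$$

Define the influence $\mathcal I_u(F)=\partial_uP_F$. Then $\mathcal I_v(F)=B$, and $\mathcal I_u(F)=\partial_uP^0+r_v\partial_uB$ for $u<v$.

Suppose $B\le2\Gamma\eta$. Then $W\le2C_0B\le1/4$, so Step 1 applies. The last series in (6) equals $2W^2/(1-2W)$. Its derivative in $r_u$ is at most

$$16W\,\partial_uW\le128C_0^2B\,(\partial_uB+B\mathbf 1_u)\le\frac r2(\partial_uB+B\mathbf 1_u).$$

Differentiating (6) now gives

$$\mathcal I_u(F')\le\mathcal I_u(F)+(L_{vu}+2\kappa)\mathbf 1_u\,\mathcal I_v(F)\qquad(u<v).\tag{8}$$

**Step 3: backward induction.** Start with $F_M=\sum_vh_v$, so that $\mathcal I_u(F_M)\le\eta$ for all $u$. Obtain $F_{v-1}$ from $F_v$ by Step 1. We show that $\mathcal I_v(F_v)\le2\eta b_v$, which is at most $2\Gamma\eta$ and hence justifies each elimination.

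If the bound holds for all $w>v$, then summing (8) and using (2) gives

$$\mathcal I_v(F_v)\le\eta+\sum_{w:\,v\in Pa(w)}(L_{wv}+2\kappa)\,2\eta b_w\le\eta+2\eta(b_v-1)+4\eta\kappa\Delta\Gamma=2\eta b_v.$$

Thus all variables can be eliminated, and the integral in the theorem equals $e^{F_0}\ne0$. ∎

### Proof of Lemma 2

Take $\delta$ from Theorem 1 and an integer $\sigma\ge3\Gamma/\delta$.

For real $z\in[0,1]$, the measure $Q^z_m$ is a probability measure. We first show that

$$\|Q_m^z-Q_{m'}^z\|_*\le(1+1/\sigma)|m-m'|.\tag{9}$$

The function $\varphi_z$ is even, nonincreasing in $|t|$ and bounded by $1/\sigma$. Almost everywhere it therefore equals $\int_0^{1/\sigma}\mathbf 1_{[-c(\ell),c(\ell)]}\,d\ell$, where $\int2c(\ell)\,d\ell=\pi(z)$.

Let $\operatorname{osc}h\le1$. By (4), the map $m\mapsto\int_{m-c}^{m+c}h$ is $(1+2c)$-Lipschitz. Hence $m\mapsto\int h(s)\varphi_z(s-m)\,ds$ is $(1/\sigma+\pi(z))$-Lipschitz. The map $m\mapsto\int h\,dR_m$ is the linear interpolation of $h|_{\mathbb Z}$ at $\tilde m$, so it is 1-Lipschitz. This proves (9).

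Next, there is $C=C(\sigma,\Gamma)$ such that, for $|z|,|z'|\le3/2$ and $m',m''\in[m-\Gamma,m+\Gamma]$,

$$\|Q_m^z\|_m\le C,\qquad \|Q_m^z-Q_m^{z'}\|_m\le C|z-z'|,\qquad \|Q^z_{m'}-Q^z_{m''}\|_m\le C|m'-m''|.$$

Indeed, Gaussian decay makes $e^{|t|}$ integrable, uniformly in $z$, against $|\varphi_z|$, against $|\partial_z\varphi_z|$, and against the variation measure of $t\mapsto\varphi_z(t)$, including its jumps. For the discrete part, the masses of $R_m$ are 1-Lipschitz in $m$ and lie within distance two of $m$.

Let $m=g_v(x)$, so that $|m_j-m|\le\Gamma2^{-j_0-j}$. The series (5) then converges uniformly for $|z|\le3/2$, and

$$\|K^z_v(\cdot\mid x)-Q_m^z\|_m\le C\Gamma2^{-j_0}\Big(1+3\sum_{j\ge1}(3/4)^j\Big)=10C\Gamma2^{-j_0}.$$

By Cauchy's estimates, the Taylor series of $K_v^z$ converges in total variation for $|z|<3/2$, uniformly in $x$. Hence $Z$ is holomorphic there.

Choose $j_0$ and $\theta$ with $10C\Gamma2^{-j_0}+C\theta\le\delta/3$. For $z\in\Omega$, let $z_0$ be the nearest point of $[0,1]$. Then $\|K_v^z(\cdot\mid x)-Q_m^{z_0}\|_m\le\delta/3$, which gives (R1) and (R2) with $H=C+1$. Condition (R3) follows from (9), since $(1+1/\sigma)L_{vu}+2\delta/3\le L_{vu}+\delta$.

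Choose a positive rational $\tau\le\min\{\eta/2,1/(12\Gamma^2)\}$. For $|y|\le\tau$, Theorem 1 applies to $h_v=\chi_v\operatorname{Log}(1-y)$ and gives $Z\ne0$. The upper bound follows from (R1).

At $z=1$, the series (5) telescopes to $\mathcal N(g_v(x),\sigma^2)$. At $z=0$, the kernel $K_v^0(\cdot\mid0)$ is the unit mass at zero. This gives the two endpoint values. ∎

### Proof of Lemma 3

**Local structure.** Write $Q_m^z=\sum_kz^kQ_{m,k}$ and $K_v^z=\sum_kz^kK_{v,k}$. We have $Q_{m,0}=R_m$ and, for $k\ge1$,

$$Q_{m,k}(ds)=\varphi(s-m)\mathbf 1_{\{k-1\le|s-m|<k\}}\,ds-\pi_kR_m(ds),$$

where $\pi_k$ is the mass of the first term. By (5),

$$K_{v,k}=Q_{m_0,k}+\sum_{j=1}^k\big(Q_{m_j,k-j}-Q_{m_{j-1},k-j}\big).\tag{10}$$

Since $|m_j|\le\sum_uL_{vu}|x_u|$, three facts follow.

- (i) $K_{v,k}(\cdot\mid x)$ depends only on $[x_{Pa(v)}]_k$.
- (ii) It is supported on $|s|\le\sum_uL_{vu}|x_u|+k$.
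- (iii) $K_{v,0}$ is supported on $\mathbb Z$, and it is the unit mass at zero when $x_{Pa(v)}=0$.

Expand

$$\frac{Z(z,y)}{Z(0,y)}=\sum_{\boldsymbol k\in\{0,1,\dots\}^V}z^{|\boldsymbol k|}\int\prod_v(1-y)^{\chi_v(x_v)-\chi_v(0)}K_{v,k_v}(dx_v\mid x),$$

where $|\boldsymbol k|=\sum_vk_v$. Call $v$ *excited* if $k_v>0$ or $x_v\ne0$. Let $w(E)$ be the part of the expansion in which the excited set is exactly $E$. In particular, $w(\emptyset)=1$.

By (ii), only points with $|x|\le(I-L)^{-1}\boldsymbol k$ coordinatewise contribute. By (iii), an excited node with $k_v=0$ has $|x_v|\ge1$. Thus

$$\sum_v|x_v|\le\Gamma|\boldsymbol k|,\qquad |E|\le(\Gamma+1)|\boldsymbol k|.\tag{11}$$

The exponent of $1-y$ in a term has modulus at most $|E|$. Expanding the logarithm gives the first assertion.

**Computing $w(E)$ up to order $k$.** We may assume $|E|\le(\Gamma+1)k$. At most $2^{k+|E|}$ vectors $\boldsymbol k$ are supported in $E$ and have $|\boldsymbol k|\le k$. Fix one. For $u\in E$, let $j_u$ be the largest $k_v$ over the children $v$ of $u$, or zero if there are none. Then $\sum_uj_u\le\Delta k$.

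Partition coordinate $u$ into cells according to $[x_u]_{j_u}$, the value of $\chi_u(x_u)$, and whether $x_u=0$. Omit the cell $\{0\}$ if $k_u=0$. For $u\notin E$, use only the cell $\{0\}$. By (i), the integral is exactly a sum over tuples of cells $(c_u)$. Each summand is a power of $1-y$ times a product of table entries $K_{v,k_v}(c_v\mid c_{Pa(v)})$. By (iii), an entry equals one if the *family* $\{v\}\cup Pa(v)$ misses $E$.

By (11), there are at most $2^{\Gamma k+|E|}$ choices for the integer parts of the $|x_u|$. There are at most $2^{j_0|E|+\Delta k}$ choices of fractional digits, and $8^{|E|}$ choices of signs and remaining labels. The sum therefore has $e^{O(k)}$ terms, each with $O(k)$ nontrivial factors.

By (10), each entry is a sum of $O(k)$ terms built from Gaussian probabilities of intervals and masses of the $R_{m_j}$. These terms are Lipschitz in the $m_j$. Hence the entries can be computed in time polynomial in $k$, $\beta$, $\log M$ and the required number of bits.

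**Passing to the logarithm.** We use the connected-set expansion of [11, 17]. Join two nodes if they lie in a common family. This graph has degree at most $\Delta^2+\Delta$. A family meets at most one connected component of $E$, so $w(E)$ is the product of the weights of its components. Define formal series in $z$ by

$$\Xi_U=\sum_{E\subset U}w(E),\qquad \phi(U)=\sum_{U'\subset U}(-1)^{|U\setminus U'|}\log\Xi_{U'}.$$

Möbius inversion gives $\lambda=\sum_U\phi(U)$. If $U$ is disconnected, then $\log\Xi_{U'}$ is additive across its parts, so $\phi(U)=0$.

Expanding the logarithms shows that $\phi(U)$ contains only products $w(E_1)\cdots w(E_j)$ with $\bigcup_iE_i=U$. By (11), its order in $z$ is at least $|U|/(\Gamma+1)$. Up to order $k$, we therefore need only connected sets of size at most $(\Gamma+1)k$. A bounded-degree graph has $Me^{O(k)}$ such sets, and they can be listed with polynomial overhead [17]. Each has $e^{O(k)}$ subsets.

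Finally, each required coefficient is a rational polynomial of degree $k^{O(1)}$ in table entries of modulus $O(k)$. The moduli of the coefficients of this polynomial sum to at most $M\exp(k^{O(1)})$. It suffices to compute the entries to $b+\log_2M+k^{O(1)}$ bits and then use exact rational arithmetic. ∎

### Proof of Lemma 4

By [3, Lemma 2.2.3], there are $\alpha>1$ and a real polynomial $\psi$, with $\psi(0)=0$ and $\psi(1)=1$, that maps the closed disc of radius $\alpha$ into $\Omega'$. A small perturbation makes its coefficients rational and preserves these properties.

By Carathéodory's inequality, the $j$th Taylor coefficient of $h\circ\psi$ has modulus at most $2B\alpha^{-j}$ for $j\ge1$. The sum of the coefficients up to order $k$ is therefore within $2B\alpha^{-k}/(\alpha-1)$ of $h(1)$. This sum equals $\sum_{j\le k}c_{kj}h_j$, where $c_{kj}$ is the sum of the coefficients of $\psi^j$ up to order $k$. ∎

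### Proof of Corollary 5

For $|y|\le\tau$, Lemma 2 gives $\operatorname{Re}\lambda(\cdot,y)\le M\log(4H)$ on $\Omega$. By Lemma 4, some $k=O(\log(M/\epsilon'))$ makes $\sum_{i\le k}c_{ki}\lambda_i(y)$ lie within $\epsilon'/4$ of $\lambda(1,y)$, uniformly in $y$.

Errors in the coefficients of the $\lambda_i$ are amplified by at most $e^{O(k)}$, since $|1-y|^{\pm1}\le2$. Lemma 3 with $b=O(k)$ thus gives $\tilde\lambda$ within $\epsilon'/2$ of $\lambda(1,\cdot)$. Exponentiating proves the claim. ∎

### Proof of Lemma 6

Let $q_v(m)=\mathbb E\,\chi_v(m+\sigma\zeta)$, where $\zeta$ is standard Gaussian. By Cauchy–Schwarz,

$$|q_v'(m)|=\sigma^{-1}\big|\mathbb E\,\zeta\chi_v(m+\sigma\zeta)\big|\le\sigma^{-1}\sqrt{q_v(m)}.$$

Hence $\sqrt{q_v}$ is $1/(2\sigma)$-Lipschitz. For two noise vectors, (3) gives $|g(X)-g(X')|\le\sigma(I-L)^{-1}|\zeta-\zeta'|$ coordinatewise. By (2), the matrix $(I-L)^{-1}$ has spectral norm at most $\Gamma$. Therefore

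$$Y=\Big(\sum_vq_v(g_v(X))\Big)^{1/2}$$

is a $\Gamma/2$-Lipschitz function of the noise. With $a=\mathbb EY$, Gaussian concentration [6, Theorem 5.6] gives

$$\mathbb P\{\pm(Y-a)\ge t\}\le e^{-2t^2/\Gamma^2}\qquad(t\ge0).\tag{12}$$

For $c\ge0$, the conditional expectation of $c^{\chi_v(X_v)}$ given the earlier nodes is $1+(c-1)q_v\le e^{(c-1)q_v}$, where $q_v=q_v(g_v(X))$ and $0^0=1$. Successive conditioning yields

$$\mathbb E\big[c^{S(X)}e^{-(c-1)Y^2}\big]\le1.\tag{13}$$

Take $c=0$ and split according to whether $Y\le a/2$. This gives

$$p\le e^{-a^2/(2\Gamma^2)}+e^{-a^2/4}\le2e^{-a^2/(4\Gamma^2)}.$$

Now take $c=(1+\tau)^2\le1+3\tau$. Cauchy–Schwarz and (13) give

$$\Psi(-\tau)\le\big(\mathbb Ee^{3\tau Y^2}\big)^{1/2}\le e^{3\tau a^2}\big(\mathbb Ee^{6\tau(Y-a)^2}\big)^{1/2}.$$

Since $6\tau\le1/(2\Gamma^2)$, integrating (12) bounds the last expectation by $5/3$. Thus $\Psi(-\tau)\le\sqrt2\,e^{a^2/(4\Gamma^2)}$. Multiplying the two bounds proves the lemma. ∎

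### Proof of Theorem 7

If the algorithm returns in Step 3, then $\Psi(-\tau)>6/\epsilon$, and Lemma 6 gives $p<\epsilon/2$.

Otherwise $\Psi(-\tau)\le24/\epsilon$. As a polynomial in $1-y$, $\Psi$ has nonnegative coefficients. Hence $|\Psi|\le24/\epsilon$ on the disc $|1-y|\le1+\tau$. This disc contains $[0,1]$ in its interior and contains the disc $|y|\le\tau$.

For $C_1$ large enough, Lemma 4 gives $|p-\sum_{j\le k}c_{kj}\Psi_j|\le\epsilon/4$. By Corollary 5 and Cauchy's estimates,

$$|\Psi_j-\tilde\Psi_j|\le24\,\epsilon'\tau^{-j}/\epsilon.$$

Replacing $\Psi_j$ by $\tilde\Psi_j$ therefore costs at most $\epsilon'\epsilon^{-O(1)}$, which is below $\epsilon/8$ for $C_2$ large enough. Each $\tilde\Psi_j$ is $e^{\tilde\lambda(0)}$ times a rational number computable in polynomial time, so the sum can be evaluated to error $\epsilon/8$.

In both cases the output is within $\epsilon/2$ of $p$, and the normalization contributes at most another $\epsilon/2$. The running time follows from Corollary 5. ∎

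### Proof of Theorem 8

In (a), we may decrease $\rho$ to a rational number above one. Convert the circuit to a layered circuit of polynomial size, with COPY, NOT and NAND gates and fan-out at most two. For a formula, the depth $d$ can be made logarithmic by balancing [19] and using binary trees to copy the inputs.

We build a layered system in which each coordinate reads only from the preceding layer. Coordinates in layer zero have $f_i=0$. The intended computation passes through layer $t$ at time $t$. Initial values are zero unless specified.

**Gates.** A value *has amplitude $a$* if it is at least $a$ when it represents true and at most $-a$ when it represents false. Let $\operatorname{sat}_a$ be the projection onto $[-a,a]$. For inputs of amplitude $a$, implement the three gates by

$$x/2,\qquad -x/2,\qquad \big(a-\operatorname{sat}_a(x)-\operatorname{sat}_a(x')\big)/2.$$

Every arc has gain $1/2$. If the noise has modulus at most $B$ and $a\ge4B$, the output has amplitude $a/4$.

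For (b), start with amplitude $a_0=4^{d+1}B$. For (a), start with $a_0=\max\{4B,8B/(\rho-1)\}$ and restore the signal after each gate, in the spirit of [21]. To do so, append a chain of coordinates with map $\rho x$. Each multiplies an amplitude of at least $a_0/4$ by at least $(1+\rho)/2$, so a chain of constant length restores $a_0$. In both cases, the circuit output has amplitude $4B$.

Let $K$ count the gate and restoring coordinates, together with the final coordinate defined below, and put $B=10K$. By Chebyshev's inequality, their $K$ noise values at the intended times are all bounded by $B$ with probability at least $0.99$.

**Random inputs.** Generate each of the $k$ inputs by a chain of $T$ coordinates with the identity map, fed from layer zero. At the intended time, the inputs are independent $\mathcal N(0,T)$ variables, so their signs are fair bits. For $T=\lceil(100ka_0)^2\rceil$, all have modulus at least $a_0$ with probability at least $0.99$. The number $T$ is polynomial in both cases.

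**Reading the output.** Let the circuit output $x$ lie in layer $N-1$. Add a clock, consisting of an identity chain through layers $0,\dots,N-1$, with last coordinate $c$. Add a final coordinate $o$ with map

$$\big(\operatorname{sat}_{4B}(x)+\min(c,0)\big)/2.$$

With probability at least $0.99$, all $nN$ noise values are bounded by $B'=10nN$. Put $B''=(N+2)B'+4B$. Initialize the clock to $B''$ in layer zero and to $-B''$ in the other layers.

On the three good events, $c(t)\le-2B'-4B$ for $t<N-1$, and $c(N-1)\ge0$. Hence $o(t)\le0$ for $t<N$, and $o(N)\le0$ exactly when the circuit rejects. On the same events, all states are bounded by $R=(\rho+1)^N(B''+a_0+B')$, a number of polynomial bit length.

Give $o$ the safe interval $[-R,0]$, and give every other coordinate $[-R,R]$. The invariance probability is then within $3/100$ of the rejection probability. All degrees are at most two. All in-weights and out-weights are at most $\rho$ in (a) and at most one in (b).

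**The equivalence.** An algorithm with error $1/10$ on $\mathcal C_\rho$ distinguishes circuits with rejection probability at most $1/3$ from those with rejection probability at least $2/3$. This problem is complete for promise-BPP.

Conversely, a trajectory can be simulated with polynomially many bits of precision. Rounding errors grow by a factor of at most $N\rho^N$, and each $s_i(t)$ with $t\ge1$ has density at most one, so rounding changes the safety verdict with negligible probability. Distinguishing $p_N\le j/100$ from $p_N\ge(j+1)/100$ is therefore in promise-BPP. If promise-P equals promise-BPP, solving these problems for $j=0,\dots,99$ determines $p_N$ to within $1/10$. ∎
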